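\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{restated}[1]
  {\par\bigskip\noindent\textbf{#1.}\ \itshape}{\par}

\newcommand{\bd}{\longmapsto}
\newcommand{\imp}{\Rightarrow}
\newcommand{\cert}{\ \mathit{cert}\ }
\newcommand{\den}[2]{[\![#1]\!]_{#2}}
\newcommand{\AXinf}{\mathrm{AX}_{\mathit{inf}}}
\newcommand{\AXfin}{\mathrm{AX}_{\mathit{fin}}}
\newcommand{\self}{\mathtt{Self}}

\title{A Short Completeness Proof for the\\ Logic of Local Name Containment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern and van der Meyden axiomatized the Logic of Local Name Containment,
a logic for the linked local names of SDSI. They gave one axiom system for
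an infinite set of keys and another for a finite set, and proved
completeness by two separate constructions, the first of which needs a long
case analysis. This paper gives a short proof for both systems. Keys are
labelled by expressions, and an expression denotes the keys whose labels it
contains. One model and one induction then serve for both cases. The number
of keys needed in a model is shown to be at most linear in the length of
the formula; the earlier bound was quadratic.
\end{abstract}

\section{Introduction}

In Rivest and Lampson's security infrastructure SDSI \cite{RL96}, every
public key has a name space of its own, and the name spaces are linked. A
key may use {\tt bank} for one set of keys, each of which uses {\tt tellers}
for another; it can then refer to all the latter as {\tt bank's tellers}.
Following work of Abadi \cite{Aba98}, Halpern and van der Meyden \cite{HM01}
proposed the Logic of Local Name Containment (LLNC) for reasoning about such
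expressions. The central technical result of their paper is a sound and
complete axiomatization of LLNC. Later studies relate SDSI names to logic
programs \cite{Li00}, to tuple reduction \cite{HM03}, and to first-order
logic \cite{LM06}, but we know of no other proof of this completeness
theorem.

In this paper we prove the theorem again, for the same language and axioms,
without using any result of \cite{HM01}. The proof rests on one observation.
When there are finitely many keys, special axioms supply a key as a witness
whenever a containment fails, and whenever a compound name contains a key.
If \emph{expressions} are allowed to stand for keys, no such axioms are
needed, because an expression can be its own witness. This has several
benefits:
\begin{itemize}
\item The finite and infinite cases differ only in one short lemma. The
model and its verification are common to both.
\item No closure of a finite set of formulas is computed, and the induction
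on expressions has a single step, which is a chain of three equalities.
\item A satisfiable formula $\phi$ has a model that uses at most $3|\phi|$
keys. The bound in \cite{HM01} is $2|\phi|^2$.
\end{itemize}

Representing an element of a preorder by the elements below it is an old
idea. It underlies Zaretskii's representation of ordered semigroups by
binary relations \cite{Zar59} and the canonical models of syllogistic logics
(see \cite{KM18}). Closest to our use of it is Abiteboul and Vianu's model
for inclusions between path words \cite{AV97}, whose vertices are
equivalence classes of words; their setting has no keys, global names, or
negation. The proof in \cite{HM01} also introduces fresh keys for certain
equivalence classes, and we keep this device. Our contribution is to arrange
the construction so that the machinery surrounding it is no longer needed.

Section~\ref{sec:logic} recalls the logic and describes the original proof.
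Section~\ref{sec:complete} states the completeness theorem, explains the new
argument, and draws its consequences. Sections~\ref{sec:ref}
and~\ref{sec:self} briefly treat two companion theorems of \cite{HM01}, on
name resolution and on $\self$, and Section~\ref{sec:concl} sums up. The
proofs are in the appendix; the first of them is the entire completeness
proof.

\section{The Logic and Its Original Completeness Proof}\label{sec:logic}

All the definitions in this section come from \cite{HM01}.

\subsection{Syntax and Semantics}

Fix disjoint sets $K\ne\emptyset$ of \emph{keys}, $G$ of \emph{global names},
and $N$ of \emph{local names}. Their members are the \emph{simple names}.
\emph{Expressions} are built from simple names by the binary operation
``$p$'s $q$'', which we shorten to $pq$. \emph{Formulas} are built from
containments $p\bd q$ (``$p$ contains $q$'') using $\neg$, $\land$, and
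operators $k\cert$ for $k\in K$. Throughout, $k$ is a key, $n$ is a local
name, and $p,q,r$ are expressions. The number of symbols in $\phi$ is
$|\phi|$.

A \emph{world} $w=(\beta,c)$ gives a set $\beta(g)\subseteq K$ for each
$g\in G$ and a set $c(k)$ of formulas, the certificates issued by $k$, for
each key $k$; the union of the sets $c(k)$ must be finite. A \emph{local name
assignment} $l$ gives a set $l(k,n)\subseteq K$ for each $k$ and $n$. The
denotation $\den{p}{w,l,k}$, written $\den{p}{k}$ when $w$ and $l$ are
understood, is defined by
\[
\den{k'}{k}=\{k'\},\qquad \den{g}{k}=\beta(g),\qquad \den{n}{k}=l(k,n),\qquad
\den{pq}{k}=\bigcup_{x\in\den{p}{k}}\den{q}{x}.
\]
At $(w,l,k)$, the formula $p\bd q$ is true if $\den{p}{k}\supseteq\den{q}{k}$,
and $k'\cert\psi$ is true if $\psi\in c(k')$. The connectives are classical.

The assignment $l$ is \emph{consistent with} $w$ if
$l(k,n)\supseteq\den{p}{k}$ whenever $(n\bd p)\in c(k)$. The assignment with
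constant value $K$ is consistent with $w$. Since denotations are monotone in
$l$, so is the pointwise intersection $l_w$ of all consistent assignments.
The \emph{open semantics} admits all triples $(w,l,k)$ with $l$ consistent
with $w$. The \emph{closed semantics} admits only those with $l=l_w$.

\subsection{The Axioms}

The system $\AXinf$ consists of the propositional tautologies, modus ponens,
and the following axioms, in which $g$ ranges over $K\cup G$.
\[
\begin{array}{ll}
\text{Reflexivity:} & p\bd p\\
\text{Transitivity:} & (p\bd q)\imp((q\bd r)\imp(p\bd r))\\
\text{Left Monotonicity:} & (p\bd q)\imp(pr\bd qr)\\
\text{Associativity:} & (pq)r\bd p(qr)\quad\text{and}\quad p(qr)\bd(pq)r\\
\text{Key Globality:} & kg\bd g\\
\text{Globality:} & (pk\bd k)\imp(pg\bd g)\\
\text{Converse of Globality:} & g\bd pg\\
\text{Key Linking:} & (k\cert(n\bd p))\imp(kn\bd kp)\\
\text{Key Distinctness:} & \neg(k\bd k')\quad\text{for }k\ne k'\\
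\text{Nonemptiness:} & \text{(a)}\ \ (p\bd k')\imp(pk\bd k)\\
 & \text{(b)}\ \ \neg(p\bd q)\imp(qk\bd k)\\
 & \text{(c)}\ \ (pq\bd k')\imp(pk\bd k)\\
 & \text{(d)}\ \ ((pk\bd k)\land(k'\bd p))\imp(p\bd k').
\end{array}
\]
For finite $K$, the system $\AXfin$ has in addition
\[
\begin{array}{ll}
\text{Witnesses:} &
 \neg(p\bd q)\imp\bigvee_{k\in K}(\neg(p\bd k)\land(q\bd k))\\[2pt]
 & (pq\bd k')\imp\bigvee_{k\in K}((p\bd k)\land(kq\bd k'))\\[2pt]
\text{Current Principal:} &
 \bigvee_{k\in K}((n_k\bd y_k)\Leftrightarrow(kn_k\bd y_k)),
\end{array}
\]
where $n_k\in N$ and $y_k\in K$ may be chosen freely for each $k$.

\subsection{The Original Proof}

For infinite $K$, Halpern and van der Meyden start with a finite consistent
set of formulas. They close it under twelve rules that imitate the axioms,
and then extend it by formulas about fresh keys. An auxiliary key serves to
test for emptiness, and its occurrences have to be tracked through both
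stages. Expressions are classified as empty, key-equivalent, or open. The
verification of the model branches on this classification, on the kind of
name that ends an expression, and on whether each key encountered is old or
fresh. For finite $K$ they build a second model and verify it by a different
induction.

\section{Completeness and Small Models}\label{sec:complete}

The following is Theorem~3.2 of \cite{HM01}.

\begin{theorem}\label{thm:complete}
Let $\mathrm{AX}$ be $\AXinf$ if $K$ is infinite and $\AXfin$ if $K$ is
finite. A formula is provable in $\mathrm{AX}$ iff it is valid in the open
semantics.
\end{theorem}

Here is the idea. A maximal consistent set of formulas preorders all
expressions by containment. We give certain keys $x$ a \emph{label} $e_x$,
and aim to have $p$ denote the set $I(p)$ of keys whose labels lie below $p$.
The key $x$ interprets the name $n$ as $I(e_xn)$. For this to work, the two
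Witnesses axioms should hold with labels in place of keys. If $K$ is finite,
we label each key by itself. If $K$ is infinite, there are enough keys to use
every relevant nonempty expression as a label, up to equivalence. Then $q$
itself witnesses the first axiom, and $p$ itself witnesses the second.

Only the set of labels has to be finite. The preorder is defined on the whole
language, so $I(e_xn)$ makes sense whether or not $e_xn$ occurs in the formula
to be satisfied. This is why no closure rules are needed. It is also why few
labels suffice, which gives the following linear version of
\cite[Proposition~3.3]{HM01}.

\begin{proposition}\label{pro:small}
Let $\phi$ be satisfiable in the open semantics, and let $K'\subseteq K$
contain the keys of $\phi$, with $|K'|\ge\min(|K|,3|\phi|)$. Then $\phi$ is
true at some $((\beta,c),l,k_0)$ admitted by the open semantics such that
\begin{enumerate}
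\item $k_0\in K'$, and all the sets $\beta(g)$ and $l(k,n)$ are subsets of $K'$;
\item these sets are empty for names not in $\phi$ and for $k\notin K'$;
\item $\psi\in c(k)$ only if $k\cert\psi$ is a subformula of $\phi$.
\end{enumerate}
\end{proposition}

The remaining consequences follow as in \cite{HM01}; in particular, the
padded certificates in the next proof are taken from there.

\begin{corollary}\label{cor:closed}
The open and closed semantics have the same satisfiable formulas, so
Theorem~\ref{thm:complete} also holds for the closed semantics. For either
semantics, satisfiability is NP-complete.
\end{corollary}

\begin{proof}
Every triple admitted by the closed semantics is admitted by the open one.
Conversely, take a model of $\phi$ as in Proposition~\ref{pro:small}, with $K'$
finite. Whenever $y\in l(k,n)$, add to $c(k)$ a certificate
$n\bd yy\cdots y$ that is too long to occur in $\phi$. Finitely many
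certificates are added, and $\phi$ stays true. Since $yy\cdots y$ denotes
$\{y\}$, the assignment $l$ is consistent with the new world and is contained
in every assignment consistent with it. So the new triple is admitted by the
closed semantics.

For membership in NP, guess and check a model as in
Proposition~\ref{pro:small} with $|K'|\le3|\phi|$. For hardness, replace the
$i$th variable of a propositional formula by $k\cert(k\bd k\cdots k)$, with
$i$ copies of $k$ on the right. These formulas take their truth values
independently.
\end{proof}

\section{Name Resolution}\label{sec:ref}

Halpern and van der Meyden also show that LLNC agrees with SDSI's
nondeterministic resolution procedure REF2 \cite[Theorem~4.1]{HM01}. In a
world $(\beta,c)$, the procedure acts on an input $(k,p)$ as follows. If $p$ is
a key, it returns $p$. If $p\in G$, it returns a member of $\beta(p)$. If
$p\in N$, it chooses a certificate $p\bd q$ in $c(k)$ and runs on $(k,q)$. If
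$p=qr$, it runs on $(k,q)$ to get a key $x$, and then runs on $(x,r)$. It fails
when it has nothing to choose from.

Write $(\beta',c')\ge(\beta,c)$ if $\beta'$ and $c'$ contain $\beta$ and $c$
pointwise. For $w=(\beta,c)$, let $E_w$ consist of the formulas $g\bd k$ with
$k\in\beta(g)$ and $k\cert\psi$ with $\psi\in c(k)$.

\begin{theorem}\label{thm:ref}
For every world $w$, expression $p$, and keys $k,y$, these conditions are
equivalent:
(1) REF2 can return $y$ on input $(k,p)$ in $w$;
(2) $p\bd y$ is true at $(w,l_w,k)$;
(3) $p\bd y$ is true at $(w',l_{w'},k)$ for all $w'\ge w$;
(4) $E_w$ entails $kp\bd y$ in the closed semantics;
(5) $E_w$ entails $kp\bd y$ in the open semantics.
\end{theorem}

The original proof compares computation trees with the stages of a fixpoint
iteration, and appeals to the agreement of the two semantics. Neither step is
needed: the usual argument for inductive definitions applies directly to the
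outputs of REF2.

\section{Self}\label{sec:self}

The language can be extended by one more simple name, $\self$, with
$\den{\self}{k}=\{k\}$. The axioms given for it in \cite{HM01} are
\[
\begin{array}{ll}
\text{Identity:} & \self\,p\bd p,\quad p\bd\self\,p,\quad
 p\,\self\bd p,\quad p\bd p\,\self\\
\text{Self-is-key:} & ((\self\bd p)\land(pk\bd k))\imp(p\bd\self).
\end{array}
\]
Our construction proves their completeness theorem for this language as well
\cite[Theorem~6.1]{HM01}. We just evaluate formulas at the key whose label is
equivalent to $\self$.

\begin{theorem}\label{thm:self}
Theorem~\ref{thm:complete} holds for the language with $\self$ when Identity
and Self-is-key are added to $\mathrm{AX}$.
\end{theorem}

\section{Conclusions}\label{sec:concl}

The two axiomatizations of LLNC are complete for the same reason. A maximal
consistent set yields a model as soon as the keys can be labelled so as to
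provide witnesses. When keys are plentiful, the prefixes of the expressions
under consideration are suitable labels. When they are scarce, the extra
axioms of $\AXfin$ guarantee that the keys themselves are suitable.

\appendix
\section{Proofs}

\begin{restated}{Theorem~\ref{thm:complete}}
Let $\mathrm{AX}$ be $\AXinf$ if $K$ is infinite and $\AXfin$ if $K$ is
finite. A formula is provable in $\mathrm{AX}$ iff it is valid in the open
semantics.
\end{restated}

\medskip\noindent\textit{Proof.}
For soundness, note that if $g\in K\cup G$, then $pg$ denotes the same set as
$g$ when $p$ denotes a nonempty set, and denotes $\emptyset$ otherwise. In
particular, $pk\bd k$ says that $p$ denotes a nonempty set. This gives
Nonemptiness and the three globality axioms. Since $\den{kp}{k'}=\den{p}{k}$,
Key Linking follows from the consistency of $l$ with $w$, and the disjunct of
Current Principal indexed by $k$ is true at $k$. The other axioms are
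immediate from the definition of denotations.

For completeness, we must satisfy a given $\mathrm{AX}$-consistent formula
$\phi$. Let $S$ be a maximal $\mathrm{AX}$-consistent set containing $\phi$.
Write $p\succeq q$ if $(p\bd q)\in S$, and $p\approx q$ if
$p\succeq q\succeq p$. By the first three axioms, $\succeq$ is a preorder and
$p\succeq q$ implies $pr\succeq qr$. We use these facts without comment. Call
$p$ \emph{nonempty} if $pk\succeq k$ for some key $k$. Keys are nonempty, by
Key Globality.

An expression that is not bracketed to the left has the form
$(\cdots((p(qr))s_1)\cdots)s_m$ with $m\ge0$. By Associativity, replacing
$p(qr)$ by $(pq)r$ preserves its $\approx$-class. It also preserves its
denotations, and it moves the first simple name one level deeper, so
repetition ends with the left bracketing. Thus, as arguments of $\succeq$ and
$\den{\cdot}{k}$, expressions may be treated as strings of simple names.

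Let $P$ be the finite set of all prefixes, of length at least one, of the
following strings: the keys of $\phi$; $p$ and $q$, for each subformula
$p\bd q$ of $\phi$; and $kn$ and $kp$, for each subformula $k\cert(n\bd p)$
of $\phi$.

\begin{lemma}\label{lem:labels}
There are a set $X\subseteq K$, an expression $e_x$ for each $x\in X$, and a
key $k_0$ such that the sets
\[
I(p)=\{x\in X: p\succeq e_x\},
\]
defined for all expressions $p$, have the following properties.
\begin{enumerate}
\item[(i)] If $q\in P$ and $p\not\succeq q$, then some $x\in I(q)$ is not in
$I(p)$.
\item[(ii)] If $p\in P$ and $y\in I(pq)$, then $y\in I(e_xq)$ for some
$x\in I(p)$.
\item[(iii)] $I(k)=\{k\}$ for each key $k$ of $\phi$.
\item[(iv)] $I(e_xg)=I(g)$ for all $x\in X$ and $g\in K\cup G$.
\item[(v)] If $k_0\in X$, then $I(e_{k_0}n)=I(n)$ for all $n\in N$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $K$ is finite, let $X=K$ and $e_x=x$. Then (i) and (ii) are the Witnesses
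axioms, (iii) is Reflexivity with Key Distinctness, and (iv) is Key Globality
with Converse of Globality. Some $k_0$ satisfies (v). Otherwise, for each $k$
we could choose $n_k$ and a key $y_k$ in exactly one of $I(n_k)$ and
$I(kn_k)$, contradicting Current Principal.

If $K$ is infinite, choose a representative of each $\approx$-class of
nonempty members of $P$. By Key Distinctness, we can include all the keys of
$\phi$ among the representatives. Index the representatives, without
repetition, as $e_x$ for $x$ in a set $X$ of keys, in such a way that $e_k=k$
for the keys $k$ of $\phi$. Take any $k_0\notin X$, so that (v) is vacuous.
\begin{enumerate}
\item[(i)] By Nonemptiness (b), $q$ is nonempty. Take $x$ with $e_x\approx q$.
\item[(ii)] Since $e_y$ is nonempty, $pqk\succeq e_yk\succeq k$ for some $k$.
By Nonemptiness (c), $p$ is nonempty. Take $x$ with $e_x\approx p$; then
$e_xq\approx pq$.
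\item[(iii)] We have $k\in I(k)$, since $e_k=k$. If $k\succeq e_x$, then
$e_x\approx k$ by Nonemptiness (d), so $x=k$.
\item[(iv)] Since $e_x$ is nonempty, Globality and its converse give
$e_xg\approx g$. \qedhere
\end{enumerate}
\end{proof}

Now define $w=(\beta,c)$ and $l$ by
\begin{gather*}
\beta(g)=I(g),\qquad
c(k)=\{\psi : k\cert\psi\text{ is a subformula of $\phi$ and is in }S\},\\
l(k_0,n)=I(n),\qquad l(x,n)=I(e_xn)\ \text{ for }x\in X,
\end{gather*}
and $l(k,n)=\emptyset$ for all other keys $k$. The clauses for $l$ agree by
(v), and there are finitely many certificates. For each simple name $a$ of
$\phi$ and each $x\in X$, we have
\[
\den{a}{k_0}=I(a)\qquad\text{and}\qquad\den{a}{x}=I(e_xa).
\]
For a local name, this is the definition of $l$. A key or global name $a$
denotes $I(a)$ everywhere, by (iii) or the definition of $\beta$, and
$I(a)=I(e_xa)$ by (iv).

It follows by induction on length that
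\begin{equation}\label{eq:truth}
\den{p}{k_0}=I(p)\qquad\text{for all }p\in P.
\end{equation}
Indeed, we have just dealt with simple names, and if $pa\in P$ with $a$
simple, then $p\in P$ and
\[
\den{pa}{k_0}=\bigcup_{x\in I(p)}\den{a}{x}=\bigcup_{x\in I(p)}I(e_xa)=I(pa).
\]
In the last equality, $\supseteq$ is (ii), and $\subseteq$ holds because
$p\succeq e_x$ implies $pa\succeq e_xa$.

By (\ref{eq:truth}), a subformula $p\bd q$ of $\phi$ is true at $(w,l,k_0)$ iff
$I(p)\supseteq I(q)$. By transitivity and (i), this holds iff the subformula
is in $S$. A subformula $k\cert\psi$ is true iff it is in $S$, by the
definition of $c$. Since $\phi\in S$ is a Boolean combination of such
subformulas, $\phi$ is true at $(w,l,k_0)$.

Finally, $l$ is consistent with $w$. If $(n\bd p)\in c(k)$, then $kn,kp\in P$,
and $kn\succeq kp$ by Key Linking. Hence, by (\ref{eq:truth}),
\[
l(k,n)=\den{kn}{k_0}=I(kn)\supseteq I(kp)=\den{kp}{k_0}=\den{p}{k}.
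\]
So $\phi$ is satisfiable in the open semantics, and
Theorem~\ref{thm:complete} is proved. \qed

\begin{restated}{Proposition~\ref{pro:small}}
If $\phi$ is satisfiable in the open semantics, $K'\subseteq K$ contains the
keys of $\phi$, and $|K'|\ge\min(|K|,3|\phi|)$, then $\phi$ has a model in the
open semantics with properties 1--3.
\end{restated}

\begin{proof}
By soundness, $\phi$ is $\mathrm{AX}$-consistent, so the construction above
applies. An occurrence of a simple name in $\phi$ accounts for at most three
members of $P$: the name alone, the prefix of one side of a containment that
ends at this occurrence, and that prefix preceded by the certifying key. Not
every symbol of $\phi$ is a simple name, so $|P|<3|\phi|$.

The second labelling in Lemma~\ref{lem:labels} uses only axioms of $\AXinf$,
and it uses at most $|P|+1$ keys, including $k_0$. If $|K'|\ge3|\phi|$, we can
therefore carry it out with $X\cup\{k_0\}\subseteq K'$, even if $K$ is finite.
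Otherwise $K'=K$ is finite, and we use the first labelling. In both cases,
reset $\beta$ and $l$ to $\emptyset$ on the names not in $\phi$. These names
occur in no certificate, so neither consistency nor the truth of $\phi$ is
affected.
\end{proof}

\begin{restated}{Theorem~\ref{thm:ref}}
For every world $w$, expression $p$, and keys $k,y$, conditions (1)--(5) are
equivalent.
\end{restated}

\begin{proof}
Let $R(x,q)$ be the set of possible outputs of REF2 on $(x,q)$ in $w$. If
$w'\ge w$ and $l'$ is consistent with $w'$, then
$R(x,q)\subseteq\den{q}{w',l',x}$ for all $x$ and $q$, by induction on the
length of a successful run. (The step for local names uses consistency; the
other three follow the definition of denotations.) The set $E_w$ is true in
exactly the worlds $w'\ge w$. So each of (2)--(5) says that
$y\in\den{p}{w',l',k}$ for all $(w',l')$ in some class of such pairs, and each
class includes $(w,l_w)$. Thus (1) implies each of them, and each implies (2).

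Now put $l(x,n)=R(x,n)$ for all $x$ and $n$. Then $\den{q}{w,l,x}=R(x,q)$, by
induction on $q$. The clause of REF2 for local names therefore shows that $l$
is consistent with $w$. Hence
$\den{p}{w,l_w,k}\subseteq\den{p}{w,l,k}=R(k,p)$, and (2) implies (1).
\end{proof}

\begin{restated}{Theorem~\ref{thm:self}}
Theorem~\ref{thm:complete} holds for the language with $\self$ when Identity
and Self-is-key are added to $\mathrm{AX}$.
\end{restated}

\begin{proof}
The new axioms are sound because $\den{\self}{k}=\{k\}$. For completeness, add
$\self$ to $P$ and choose labels as in Lemma~\ref{lem:labels}. Identity gives
$\self\,k\succeq k$. Hence $I(\self)\ne\emptyset$, by Witnesses if $K$ is
finite and by the choice of labels if $K$ is infinite. Labels are nonempty, so
Self-is-key gives $e_x\approx\self$ for every $x\in I(\self)$. Distinct keys
have inequivalent labels, so $I(\self)$ has just one member. Take this member
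as $k_0$. Property (v) still holds, since $e_{k_0}n\approx\self\,n\approx n$.
The induction for (\ref{eq:truth}) has two new cases:
\[
\den{\self}{k_0}=\{k_0\}=I(\self),\qquad
\den{p\,\self}{k_0}=\den{p}{k_0}=I(p)=I(p\,\self),
\]
where the last equality is Identity. Everything else goes through as before.
\end{proof}

\end{document}
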